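\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\noplus}{\mathbin{\overline{\oplus}}}
\DeclareMathOperator{\Ry}{Ry}

\title{Encoding syntactic objects of arbitrary size in function spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marcolli and Berwick represent syntactic objects as functions, by combining the functions attached to lexical items with the addition of a thermodynamic semiring built from the second R\'enyi entropy. Their faithfulness theorem concerns trees on a common set of distinct lexical items, hence of bounded size. We remove these restrictions, using a Merge gate made of two normalized semiring additions, for every R\'enyi order $q\in(0,2]$, $q\neq1$. For a dense open set of lexical representations, and all but countably many temperatures in a high temperature range independent of the size of the trees, one value of the resulting function determines the syntactic object. At each fixed temperature, for a residual set of lexical representations in that range, these functions are algebraically independent, so the algebra of workspaces embeds in the function space. The gate has to be modified, since no thermodynamic semiring addition is faithful on all syntactic objects. For $q<1$ the unmodified addition has both properties on the objects in which nothing is merged with a copy of itself. For all these orders we describe the fibers of the unmodified encoding, for generic lexical representations. For $q=2$ the theorem of Marcolli and Berwick turns out to hold at sufficiently high temperature for up to nine leaves, and to fail at every temperature for ten.
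\end{abstract}

\maketitle

\section{Introduction}

In the Minimalist theory of syntax, the hierarchical structures of language are generated from a finite lexicon by one operation, Merge. In the mathematical formulation of \cite{MCB}, these structures form a free commutative nonassociative magma, and Merge acts on a Hopf algebra of workspaces. If lexical items are represented in the brain by waves, one can ask whether a simple operation on waves can represent all the structures built from them without loss of information.

Marcolli and Berwick \cite{MB} proposed such an operation. It is the addition of a thermodynamic semiring \cite{MT}: a convex combination of the two inputs, corrected by an entropy term and optimized over the weights. With the second R\'enyi entropy this addition is commutative and nonassociative, and it extends a representation of the lexical items to a morphism of magmas. The embedding theorem of \cite[\S4.3]{MB} states that, for a dense open set of lexical representations, this morphism separates any two trees on the same set of pairwise distinct lexical items. The trees are therefore no larger than the lexicon. For copies, \cite[\S4.4]{MB} proposes adding geometric data to the representation, and \cite[\S4.5]{MB} expects that larger trees will require higher temperatures.

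We show that the whole magma can be encoded at one temperature, with no additional data attached to copies. We work with the R\'enyi entropy of any order $q\in(0,2]$, $q\neq 1$. We first normalize the semiring addition by an additive constant, so that it becomes a mean. Our Merge gate takes the mean of its two inputs, and then the mean of the result with the unit of the semiring multiplication. The main result, Theorem~\ref{main}, has two parts. Suppose first that at some point the values of the lexical functions and their differences are nonzero and distinct in absolute value, which is a dense open condition. Then, for all but countably many temperatures in a high temperature range, the value of the encoding at that point determines the syntactic object, whatever its size and its repetitions. Second, at each fixed temperature and for a residual set of lexical representations in that range, the functions attached to all syntactic objects are algebraically independent. Hence the entire algebra of workspaces embeds in the algebra of smooth functions. For $q=2$ the range is exactly the global high temperature regime of \cite[\S4.1]{MB}, and for $q<1$ it includes all temperatures.

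Some change of the gate is necessary. Distributivity forces every thermodynamic semiring addition to identify certain trees in which an object is merged with a copy of itself. If such trees are excluded, both parts of the theorem hold for a single normalized addition. When $q<1$ they then also hold for the construction of \cite{MB} with no change other than the order of the entropy.

We also determine what the unmodified construction forgets, for all the orders above, including $q=2$. For generic lexical representations, two syntactic objects have the same image exactly when two explicit reduction rules bring them to the same weighted tree at a dense set of points (Theorem~\ref{fibers}). One rule is distributivity. The other deletes an input that is too large to affect the minimization, an effect observed in \cite[Appendix A]{MB} in connection with the recovery of phases. This effect also limits the embedding theorem of \cite{MB}. We show that its conclusion holds for up to nine leaves at sufficiently high temperature, but that it cannot hold as stated for ten (Corollary~\ref{nine}).

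The proofs use differential algebra in place of transversality. Each gate introduces a new logarithm, and we show that these logarithms satisfy no unexpected algebraic relation. The facts about logarithmic differentials that we need are due to Ax \cite{Ax}, in the form given by Rosenlicht \cite{Ros}. We combine them with the classical elimination of linear forms by differentiation, known from the Skitovich--Darmois theorem \cite{KLR}.

Related questions have been studied for artificial neural networks. Fefferman \cite{Fef} and Vla\v{c}i\'c and B\"olcskei \cite{VB} recover networks with activations of $\tanh$ type from their output, up to the affine symmetries of the activation. Polynomial activations are considered in \cite{KMMM}, and Ax's theorem is applied to attention networks in \cite{MaBr}. Amir et al.\ \cite{Amir} and Bravo, Kozachinskiy and Rojas \cite{BKR} show that one real feature per node gives message passing networks the power of the Weisfeiler--Leman test. The choice of a scaling parameter outside a countable set appears in \cite{BKR}. These results concern other operations and do not cover the R\'enyi gates. Within the linguistic model, Senturia and Marcolli \cite{SM} use a different, spectral encoding of trees, known to be faithful up to sixteen leaves.

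All our statements concern exact real values. We give no bounds on their stability under noise, and make no claim about biological implementation.

\section{Syntactic Objects and Their Representations}

\subsection{Summary of the model}

We identify the finite set $\SO_0$ of lexical items and features with $\{1,\dots,N\}$. The set $\SO$ of \emph{syntactic objects} is the free commutative nonassociative magma on $\SO_0$, with operation $\M$. Its elements are the nonplanar full binary rooted trees with leaves labelled in $\SO_0$. A \emph{workspace} is a finite forest of syntactic objects. Under disjoint union, the real span $\mathcal V$ of the workspaces is the polynomial algebra on the set $\SO$. See \cite{MCB} for its coproducts and for the action of Merge.

\begin{definition}
A syntactic object $T$ is \emph{twin-free} if none of its full subtrees, $T$ included, has the form $\M(T',T')$.
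\end{definition}

Trees with distinct labels are twin-free. A twin-free tree may repeat lexical items and whole subtrees, as long as two equal subtrees are never siblings. For $N\geq2$ there are twin-free trees of every size.

\subsection{Gates and lexical representations}

Let $X$ be a compact smooth manifold of positive dimension, possibly with boundary. A \emph{lexical representation} is an element $\varphi=(\varphi_1,\dots,\varphi_N)$ of $\mathcal C^\infty(X,\R^N)$, and we put $\|\varphi\|=\max_{a,t}|\varphi_a(t)|$. A \emph{gate} is a continuous commutative binary operation $\Gamma$ on $\R$. Applied pointwise, it determines a morphism of magmas $\Phi:\SO\to\mathcal C(X,\R)$ by
\begin{equation}\label{Phi}
 \Phi(a)=\varphi_a,\qquad \Phi(\M(T_1,T_2))=\Gamma(\Phi(T_1),\Phi(T_2)).
\end{equation}

A set is \emph{residual} if it contains a countable intersection of dense open sets. By Baire's theorem, a residual subset of an open set of $\mathcal C^\infty(X,\R^N)$ is dense in it. For distinct $t_1,\dots,t_r\in X$, the evaluation map
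\begin{equation}\label{ev}
 \mathcal C^\infty(X,\R^N)\to(\R^N)^r,\qquad \varphi\mapsto(\varphi(t_1),\dots,\varphi(t_r)),
\end{equation}
is linear, continuous and onto, hence open. So the preimage of a dense open set is dense and open.

The following questions continue those of \cite[\S2.2]{MB}.

\begin{question}\label{Q}
\begin{enumerate}
\item Is there a gate, built from the operations of a R\'enyi thermodynamic semiring, for which $\Phi$ is injective on all of $\SO$?
\item Does the induced map $\mathcal V\to\mathcal C(X,\R)$ remain injective?
\item Which syntactic objects are identified when the gate is the semiring addition itself?
\end{enumerate}
\end{question}

We construct the gates in \S\ref{gates} and prove an independence theorem for circuits in \S\ref{circuits}. The first two questions are answered in \S\ref{embedding}, and the third in \S\ref{unmodified}.

\section{Thermodynamic Semirings and R\'enyi Gates}\label{gates}

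A \emph{binary information measure} is a continuous concave function $S:[0,1]\to\R_{\geq0}$ with $S(0)=0$ and $S(\lambda)=S(1-\lambda)$. At inverse temperature $\beta>0$, the thermodynamic semiring of \cite{MT} has ordinary addition as its multiplication, with unit $0$, and has the addition
\[
 x\oplus_\beta y=\min_{\lambda\in[0,1]}\{\lambda x+(1-\lambda)y-\beta^{-1}S(\lambda)\}.
\]
We write $\oplus$ for $\oplus_1$, so that $x\oplus_\beta y=\beta^{-1}(\beta x\oplus\beta y)$. Its \emph{successor function} is $\Upsilon(u)=u\oplus0$, and $x\oplus y=y+\Upsilon(x-y)$.

As in \cite{MB}, we denote by $\varphi_{S,\beta}$ the map \eqref{Phi} for the gate $\oplus_\beta$. Let $B_T(x)$, for $x\in\R^N$, be the result of evaluating $T$ with $\oplus$, with the value $x_a$ at each leaf labelled $a$. Then
\[
 \varphi_{S,\beta}(T)(t)=\beta^{-1}B_T(\beta\varphi(t)).
\]

\subsection{The R\'enyi addition}

Unless stated otherwise, from now on $q\in(0,2]$, $q\neq1$, and
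\[
 S(\lambda)=\Ry_q(\lambda)=\frac{\log(\lambda^q+(1-\lambda)^q)}{1-q},
 \qquad
 R=\begin{cases}\infty& q<1,\\ q/(q-1)& q>1.\end{cases}
\]
The concavity of $S$ in this range is known \cite{BR}. We need it in a strict form.

\begin{lemma}\label{add}
We have $S''<0$ on $(0,1)$, and $S'$ maps $(0,1)$ onto $(-R,R)$. Let $\lambda(u)$ be its analytic inverse, and put $\sigma(u)=S(\lambda(u))$. Then
\[
 \Upsilon(u)=\begin{cases}u\lambda(u)-\sigma(u)& |u|<R,\\ \min\{u,0\}& |u|\geq R.\end{cases}
\]
The function $\sigma$ is even, bounded, and strictly decreasing on $[0,R)$. On $(-R,R)$ we have $\sigma'(u)=u\lambda'(u)$ and $\Upsilon'(u)=\lambda(u)$. Moreover,
\begin{equation}\label{bounds}
 \min\{x,y\}-\log2\leq x\oplus y\leq\min\Big\{x,\ y,\ \frac{x+y}2-\log2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=1-\lambda$, $P=\lambda^q+\mu^q$ and $\Delta=\lambda^{q-1}-\mu^{q-1}$. Then
\begin{equation}\label{Sprime}
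 S'=\frac q{1-q}\,\frac{\Delta}{P},
\end{equation}
which tends to $R$ at $0$ and to $-R$ at $1$. Using $P(\lambda^{q-2}+\mu^{q-2})=\Delta^2+(\lambda\mu)^{q-2}$, and writing $\lambda/\mu=e^{2s}$, we find
\[
 S''=-\frac q{P^2}\Big((\lambda\mu)^{q-2}+\frac{\Delta^2}{1-q}\Big)
 =-\frac{4q(\lambda\mu)^{q-1}}{P^2}\Big(\cosh^2s+\frac{\sinh^2((q-1)s)}{1-q}\Big).
\]
This is negative for $q<1$. It is negative for $1<q\leq2$ because
\[
 \sinh^2((q-1)s)\leq(q-1)^2\sinh^2s<(q-1)\cosh^2s.
\]
The strictly convex function $\lambda u-S(\lambda)$ therefore has its minimum at $\lambda(u)$ if $|u|<R$, and at an endpoint otherwise. The properties of $\sigma$ and $\Upsilon'$ follow from $S'(\lambda(u))=u$ and the symmetry of $S$. Finally, \eqref{bounds} follows from $S\leq S(1/2)=\log2$ and the choices $\lambda=0,1,1/2$.
\end{proof}

We also need the following one-variable statement, which is proved in Appendix~\ref{app}.

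\begin{lemma}\label{affine}
Let $(\kappa_v,c_v)$, $1\leq v\leq r$, be distinct pairs of real numbers with $\kappa_v>0$. Assume that either all $c_v=0$ or all $\kappa_v=1$. Let $J$ be a nonempty open interval on which $|\kappa_vu+c_v|<R$ for all $v$. If $b_v\in\C$ and $\sum_vb_v\,\sigma(\kappa_vu+c_v)$ is a polynomial on $J$, then all $b_v=0$.
\end{lemma}

\subsection{Two obstructions to faithfulness}

The addition loses information in two ways, whatever the lexical representation.

\begin{proposition}\label{obstr}
Let $\varphi$ and $\beta$ be arbitrary.
\begin{enumerate}
\item For any binary information measure $S$ and any $T_1\neq T_2$, the distinct objects
\[
 \M(\M(T_1,T_1),\M(T_2,T_2))\quad\text{and}\quad\M(\M(T_1,T_2),\M(T_1,T_2))
\]
have the same image under $\varphi_{S,\beta}$.
\item For $S=\Ry_q$ with $1<q\leq 2$, and $N\geq2$, there are two distinct twin-free objects with the same image.
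\end{enumerate}
\end{proposition}

\begin{proof}
(1) With $c=0\oplus0$ we have $x\oplus x=x+c$. Hence $(x\oplus x)\oplus(y\oplus y)$ and $(x\oplus y)\oplus(x\oplus y)$ are both equal to $(x\oplus y)+c$.

(2) The trees $C_1=1$, $C_{j+1}=\M(C_j,2)$ are twin-free, and $B_{C_j}(x)\leq x_1$ by \eqref{bounds}. Choose $k$ with $k\log2\geq R$. Form $T$ by placing $C_1,\dots,C_{2^k}$, in this order, at the leaves of a balanced tree of depth $k$. The new siblings have different sizes, so $T$ and $\M(T,1)$ are twin-free. By \eqref{bounds}, $B_T(x)\leq x_1-k\log2\leq x_1-R$. Lemma~\ref{add} then gives $B_{\M(T,1)}=B_T$.
\end{proof}

\subsection{Normalized gates}

The second obstruction comes from the downward drift by $\log 2$ in \eqref{bounds}, which a constant can compensate. The first comes from invariance under translations, which we break by a second addition.

\begin{definition}
We set
\[
 x\noplus_\beta y=(x\oplus_\beta y)+\beta^{-1}\log2,
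 \qquad
 x\boxplus_\beta y=(x\noplus_\beta y)\noplus_\beta0,
\]
and omit the subscript when $\beta=1$.
\end{definition}

The constant $\beta^{-1}\log2$ is the multiplicative inverse of $0\oplus_\beta0$, so it plays the role of $1/2$ in the semiring. In this language $\noplus_\beta$ is half the sum, and $\boxplus_\beta$ is half the successor of half the sum. Both are commutative, and both are computed by entropy optimizations.

By \eqref{bounds}, $x\noplus_\beta y$ lies between $x$ and $y$. In particular $x\noplus_\beta x=x$, and for either of the two new gates
\begin{equation}\label{uniform}
 \sup_{t\in X}|\Phi(T)(t)|\leq\|\varphi\|\qquad\text{for all }T\in\SO.
\end{equation}
Put $I=(-R/2,R/2)$. By Lemma~\ref{add}, $\noplus$ and $\boxplus$ are analytic maps $I\times I\to I$. When $q<1$ we have $I=\R$, and the same is true of $\oplus$.

\section{Algebraic independence in circuits}\label{circuits}

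To compare different trees, we regard all their vertices as gates of one circuit.

\begin{definition}
A \emph{circuit at} $p\in\R^n$ is a list $z_1,\dots,z_M$ of real analytic germs at $p$ of the following form. The first $n$ are the coordinates. For $n<k\leq M$,
\[
 z_k=\ell_k+\Upsilon(u_k),\qquad \ell_k=L_k(z_1,\dots,z_{k-1}),\qquad u_k=U_k(z_1,\dots,z_{k-1}),
\]
where $L_k,U_k$ are given real polynomials of degree at most one in indeterminates $Z_1,\dots,Z_{k-1}$, the linear part $\bar U_k$ of $U_k$ is nonzero, and $|u_k(p)|<R$.

Two gates $k,l$ are \emph{parallel} if $\bar U_k$ and $\bar U_l$ are proportional. The circuit is \emph{irredundant} if $U_k\neq\pm U_l$ for $k\neq l$, and each class of parallel gates is of one of two types: either all its forms are multiples of one another (\emph{dilation type}), or they all agree up to sign and an additive constant (\emph{translation type}).
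\end{definition}

Irredundancy is a condition on the formal polynomials $U_k$ only. We will show that it rules out all algebraic relations among the germs.

\subsection{Logarithmic differentials}

Let $\K$ be the field of germs at $p$ of meromorphic functions on $\C^n$, with the partial derivatives $\partial_1,\dots,\partial_n$. Let $\Omega=\Omega_{\K/\C}$ be its space of K\"ahler differentials, with universal derivation $\dd$. The $\K$-linear functionals on $\Omega$ are the $\C$-derivations $D$ of $\K$, through $\langle D,\dd f\rangle=Df$. Elements of $\K$ whose differentials are linearly independent over $\K$ are algebraically independent over $\C$. Note that $\dd$ obeys the chain rule for rational functions, but in general not for logarithms or irrational powers.

A \emph{null form} is an element
\[
 \omega=\dd f+\sum_jc_j\frac{\dd g_j}{g_j},\qquad c_j\in\C,\quad f\in\K,\quad g_j\in\K^\times,
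\]
such that $\langle\partial_a,\omega\rangle=0$ for all $a$. We recall two facts, with their short proofs.

\begin{lemma}[\cite{Ax,Ros}]\label{ax}
\begin{enumerate}
\item A null form in the $\K$-span of given null forms lies in their $\C$-span.
\item If $\dd f+\sum_jc_j\,\dd g_j/g_j=0$ in $\Omega$, with $c_j\in\C$, then $f\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Lie derivative $\mathcal L_a$ is the additive map on $\Omega$ given by $\mathcal L_a(h\,\dd g)=(\partial_ah)\,\dd g+h\,\dd(\partial_ag)$. Since $\mathcal L_a(\dd g/g)=\dd(\partial_ag/g)$, a null form satisfies $\mathcal L_a\omega=\dd\langle\partial_a,\omega\rangle=0$. Write $\omega=\sum h_j\omega_j$, using a linearly independent subset of the given forms. Applying $\mathcal L_a$ gives $\sum(\partial_ah_j)\omega_j=0$. So all $\partial_ah_j$ vanish, and $h_j\in\C$.

(2) In characteristic zero the relation already holds in $\Omega_{F/\C}$, where $F$ is generated by $f$ and the $g_j$. If $f\notin\C$, extend it to a transcendence basis of $F$, and let $F_0$ be generated by the other basis elements. Then $F$ is a function field in one variable over $F_0$, and the relation holds in $\Omega_{F/F_0}$. At a pole of $f$, the form $\dd f$ has a pole of order at least two, while each $\dd g_j/g_j$ has at most a simple pole. This is a contradiction.
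\end{proof}

\subsection{The independence theorem}

The idea is to turn a first algebraic relation into a linear relation among the entropy terms $\sigma(u_k)$. This relation can then be differentiated as if the earlier gate outputs were independent variables.

\begin{theorem}\label{indep}
The germs $z_1,\dots,z_M$ of an irredundant circuit are algebraically independent over $\C$.
\end{theorem}

\begin{proof}
For $k>n$ put
\[
 \lambda_k=\lambda(u_k),\qquad P_k=\lambda_k^q+(1-\lambda_k)^q,\qquad s_k=\sigma(u_k)=\frac{\log P_k}{1-q}.
\]
Consider the null forms
\[
 \theta_k=\dd s_k-\frac1{1-q}\frac{\dd P_k}{P_k},
 \qquad
 \eta(f)=\frac{\dd(f^q)}{f^q}-q\,\frac{\dd f}{f},
\]
where $f$ ranges over all the germs $\lambda_k$ and $1-\lambda_k$. Let $H$ be the $\K$-span of the $\eta(f)$, and write $\equiv$ for equality modulo $H$.

\smallskip
\emph{Step 1: the chain rule modulo $H$.} Let $\mathcal R$ be the ring of functions on $(0,1)$ that are quotients of real polynomials in $\lambda,\lambda^q,(1-\lambda)^q$, with nowhere vanishing denominator. It is closed under differentiation. By \eqref{Sprime} and Lemma~\ref{add}, it contains $S'$, $S''$ and $1/S''$. The definition of $H$ gives
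\[
 \dd\big(r(\lambda_k)\big)\equiv r'(\lambda_k)\,\dd\lambda_k\qquad(r\in\mathcal R).
\]
Since $u_k=S'(\lambda_k)$, we get $\dd u_k\equiv S''(\lambda_k)\,\dd\lambda_k$. For $j\geq1$ we have $\sigma^{(j)}(u)=r_j(\lambda(u))$, where $r_1=S'/S''$ and $r_{j+1}=r_j'/S''$ lie in $\mathcal R$. Therefore
\begin{equation}\label{chain}
 \dd\big(\sigma^{(j)}(u_k)\big)\equiv\sigma^{(j+1)}(u_k)\,\dd u_k\qquad(j\geq1).
\end{equation}
Similarly $\dd P_k/P_k\equiv(1-q)S'(\lambda_k)\,\dd\lambda_k$, so
\begin{equation}\label{theta}
 \theta_k\equiv\dd s_k-u_k\,\dd\lambda_k\equiv\dd s_k-\sigma'(u_k)\,\dd u_k.
\end{equation}
From $z_k=\ell_k+u_k\lambda_k-s_k$ we obtain $\dd z_k\equiv\dd\ell_k+\lambda_k\,\dd u_k-\theta_k$. By induction, for each $k\geq n$, the two lists
\begin{equation}\label{lists}
 \dd z_1,\dots,\dd z_k\qquad\text{and}\qquad\dd z_1,\dots,\dd z_n,\theta_{n+1},\dots,\theta_k
\end{equation}
span the same subspace of $\Omega/H$.

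\smallskip
\emph{Step 2: a relation with constant coefficients.} It suffices to show that $\dd z_1,\dots,\dd z_M$ are linearly independent in $\Omega/H$. Suppose not, and let $k$ be the least index for which $\dd z_1,\dots,\dd z_k$ are dependent there. The $\partial_a$ annihilate $H$ and are dual to $\dd z_1,\dots,\dd z_n$, so $k>n$.

By \eqref{lists}, $\theta_k$ is a $\K$-linear combination of $\dd z_1,\dots,\dd z_n$, the earlier $\theta_v$, and the $\eta(f)$. Pairing with the $\partial_a$ shows that the $\dd z_a$ have coefficient zero. By Lemma~\ref{ax}(1) there are complex numbers $b_v,e_f$, with $b_k=1$, such that
\[
 \sum_{n<v\leq k}b_v\theta_v=\sum_fe_f\,\eta(f).
\]
Apart from $\dd(\sum b_vs_v)$, every term in this identity is a constant multiple of a logarithmic differential. By Lemma~\ref{ax}(2), $\sum b_v\,\dd s_v=0$. Now \eqref{theta} gives
\begin{equation}\label{relation}
 \sum_{n<v\leq k}b_v\,\sigma'(u_v)\,\dd u_v\equiv0.
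\end{equation}

\smallskip
\emph{Step 3: elimination.} By the minimality of $k$, for every $\xi\in\R^{k-1}$ there is a $\C$-derivation $D_\xi$ of $\K$ that annihilates $H$ and satisfies $D_\xi z_i=\xi_i$ for $i<k$. For $n<v\leq k$, the element $D_\xi u_v=\bar U_v(\xi)$ is a real constant.

Choose vectors $\xi^1,\dots,\xi^m$, with $m\geq1$ and all $\bar U_k(\xi^j)=1$, such that each $\bar U_v$ with $v<k$ not parallel to $k$ vanishes at one of them. Pair \eqref{relation} with $D_{\xi^1}$, and apply $D_{\xi^2},\dots,D_{\xi^m}$ to the resulting identity in $\K$. By \eqref{chain},
\[
 \sum_{n<v\leq k}b_v\,\bar U_v(\xi^1)\cdots\bar U_v(\xi^m)\,\sigma^{(m)}(u_v)=0.
\]
Only the gates parallel to $k$ remain. Writing $U_v=\kappa_vU_k+c_v$ for these, we have
\[
 \sum_{v}b_v\,\kappa_v^m\,\sigma^{(m)}(\kappa_vu_k+c_v)=0.
\]
The germ $u_k$ is not constant, because $D_{\xi^1}u_k=1$. So its values near $p$ fill an interval, on which $\sum_vb_v\,\sigma(\kappa_vu+c_v)$ is a polynomial. As $\sigma$ is even, we may replace $(\kappa_v,c_v)$ by its negative whenever $\kappa_v<0$. By irredundancy the resulting pairs are distinct, and either all $c_v=0$ or all $\kappa_v=1$. Lemma~\ref{affine} gives $b_k=0$, a contradiction.
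\end{proof}

\section{Embedding syntactic objects}\label{embedding}

We treat three gates together. Each comes with a class $\mathcal S$ of syntactic objects:
\begin{enumerate}
\item[(a)] the gate $\boxplus_\beta$, with $\mathcal S=\SO$;
\item[(b)] the gate $\noplus_\beta$, with $\mathcal S$ the twin-free objects;
\item[(c)] for $q<1$ only, the gate $\oplus_\beta$, with $\mathcal S$ the twin-free objects.
\end{enumerate}
In each case let $\Phi_\beta$ be the morphism \eqref{Phi}; in case (c) it is $\varphi_{S,\beta}$. Let $G_T:I^N\to I$ be the analytic function obtained by evaluating $T$ with the gate at $\beta=1$. The \emph{high temperature range} is
\[
 \mathcal U_\beta=\{\varphi\in\mathcal C^\infty(X,\R^N):2\beta\|\varphi\|<R\}.
\]
This is the whole space when $q<1$, and is defined by $\beta\|\varphi\|<1$ when $q=2$. For $\varphi\in\mathcal U_\beta$ we have
\begin{equation}\label{scaling}
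 \Phi_\beta(T)(t)=\beta^{-1}G_T(\beta\varphi(t)),
\end{equation}
so all the $\Phi_\beta(T)$ are smooth.

\subsection{Nonresonant lexical values}

\begin{definition}
A vector $x\in\R^N$ is \emph{nonresonant} if, with $x_0=0$, the numbers $|x_a-x_b|$ for $0\leq a<b\leq N$ are nonzero and pairwise distinct.
\end{definition}

This excludes finitely many hyperplanes, so the $\varphi$ that are nonresonant at some point form a dense open set. That set contains every linearly independent family of real analytic functions on an interval.

\begin{remark}
Linear independence of the $\varphi_a$ is not enough by itself, for any gate. If $\varphi_1,\dots,\varphi_4$ have disjoint supports, then $\M(\M(1,2),\M(3,4))$ and $\M(\M(1,3),\M(2,4))$ have the same image.
\end{remark}

\begin{proposition}\label{GT}
In each of the cases (a), (b), (c):
\begin{enumerate}
\item the functions $G_T$, $T\in\mathcal S$, are algebraically independent on $I^N$;
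\item for nonresonant $x$, the functions $\tau\mapsto G_T(\tau x)$, $T\in\mathcal S$, are pairwise distinct on the interval $\{\tau\in\R:\tau x\in I^N\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider the trees in $\mathcal S$ up to a given size. Let $*$ denote $\noplus$ in cases (a) and (b), and $\oplus$ in case (c). We first construct a list of functions $y_0=0,y_1,\dots,y_M$ on $I^N$, in which $y_1,\dots,y_N$ are the coordinates and
\begin{equation}\label{wiring}
 y_k=y_{i_k}*y_{j_k},\qquad 0\leq i_k<j_k<k\qquad(N<k\leq M).
\end{equation}
The index pairs $(i_k,j_k)$ will be pairwise distinct, and each tree $T$ will have its own index $[T]\geq1$, with $y_{[T]}=G_T$.

Go through the trees $T=\M(T_1,T_2)$ in order of size. In cases (b) and (c) we have $T_1\neq T_2$, and we add one entry $[T]$ with inputs $[T_1],[T_2]$. In case (a), if $T_1\neq T_2$, we add an auxiliary entry $T^\circ$ with inputs $[T_1],[T_2]$, followed by the entry $[T]$ with inputs $0,T^\circ$. If $T_1=T_2$, we add only the entry $[T]$, with inputs $0,[T_1]$; this is correct because $y\noplus y=y$. No pair of inputs is used twice.

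(1) Since $y*y'=y'+\Upsilon(y-y')+\text{constant}$, the list $y_1,\dots,y_M$ is a circuit at $0\in\R^N$ with $U_k=Z_{i_k}-Z_{j_k}$, where $Z_0=0$. No two gates are parallel, so Theorem~\ref{indep} applies.

(2) The germs $\tau$ and $y_k(\tau x)$, $k>N$, form a circuit at $0\in\R$. Denote their indeterminates by $Z$ and $Y_k$, and put $Y_a=x_aZ$ for $0\leq a\leq N$. Then $U_k=Y_{i_k}-Y_{j_k}$. The gates with $j_k\leq N$ form one class of dilation type, and by nonresonance their forms are nonzero and distinct up to sign.

If $j_k>N$, the last indeterminate in $U_k$ is $Y_{j_k}$, with coefficient $-1$. A gate $l$ parallel to $k$ must then have $j_l=j_k$ and $U_l=U_k$. Since $x_0,\dots,x_N$ are distinct, this forces $i_l=i_k$, and so $l=k$.

The circuit is therefore irredundant. By Theorem~\ref{indep}, $\tau$ and the $G_T(\tau x)$ for non-leaf $T$ are algebraically independent. The leaves give the distinct linear functions $x_a\tau$. This proves (2).
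\end{proof}

\subsection{Faithfulness for all sizes}

We can now prove the main result.

\begin{theorem}\label{main}
Let $S=\Ry_q$ with $q\in(0,2]$, $q\neq1$. In each of the cases (a), (b), (c), the morphism of magmas $\Phi_\beta$ has the following properties.
\begin{enumerate}
\item Suppose that $\varphi(t_0)$ is nonresonant for some $t_0\in X$. Then, for all but countably many $\beta$ with $0<2\beta\|\varphi\|<R$, the map
\[
 \mathcal S\to\R,\qquad T\mapsto\Phi_\beta(T)(t_0),
\]
is injective.
\item For every $\beta>0$ there is a residual set of $\varphi\in\mathcal U_\beta$ for which the functions $\Phi_\beta(T)$, $T\in\mathcal S$, are algebraically independent over $\R$. Any given finite subset of $\mathcal S$ is mapped injectively for a dense open set of $\varphi\in\mathcal U_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $x=\varphi(t_0)$. For $T\neq T'$ in $\mathcal S$, Proposition~\ref{GT}(2) shows that $G_T(\beta x)-G_{T'}(\beta x)$ is a nonzero analytic function of $\beta$ on an interval containing the stated range. Its zeros are isolated. There are countably many pairs $T,T'$, so the claim follows from \eqref{scaling}.

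(2) Let $h_1,\dots,h_r$ be distinct monomials in the $G_T$, $T\in\mathcal S$. They are linearly independent by Proposition~\ref{GT}(1). Hence
\[
 (x^1,\dots,x^r)\mapsto\det\big(h_j(x^i)\big)_{i,j}
\]
is a nonzero analytic function on the connected set $(I^N)^r$, and it is nonzero on a dense open subset. Fix distinct $t_1,\dots,t_r\in X$. By the openness of \eqref{ev}, we have $\det(h_j(\beta\varphi(t_i)))\neq0$ for a dense open set of $\varphi\in\mathcal U_\beta$. For such $\varphi$, the corresponding monomials in the $\Phi_\beta(T)$ are linearly independent, by \eqref{scaling}. Taking monomials of degree one gives the last assertion. Intersecting over the countably many finite sets of monomials gives the first.
\end{proof}

The statement of the embedding theorem of \cite[\S4.3]{MB}, with $q<1$ in place of $q=2$, is the special case of Theorem~\ref{main}(2), case (c), in which the trees have distinct labels. For $q=2$, case (a) encodes all of $\SO$ at one temperature, with the amplitude bound \eqref{uniform} valid for all sizes.

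The generic condition in (2) can be made explicit for sinusoidal waves.

\begin{corollary}\label{sines}
Let $X$ be a compact interval of positive length, and let $\varphi_a(t)=A_a\sin(\nu_at+\omega_a)$, where $A_a>0$ and $\nu_1,\dots,\nu_N$ are linearly independent over $\mathbb Q$. In each of the cases (a), (b), (c), the $\Phi_\beta(T)$, $T\in\mathcal S$, are algebraically independent for every $\beta>0$ with $2\beta\max_aA_a<R$.
\end{corollary}

\begin{proof}
Let $F$ be a polynomial expression in the $G_T$ such that $F(\beta\varphi(t))=0$ on $X$. By analyticity this holds for all $t\in\R$. By Kronecker's theorem the curve $\beta\varphi(\R)$ is dense in the box $\prod_a[-\beta A_a,\beta A_a]$. So $F$ vanishes on this box, hence on $I^N$. By Proposition~\ref{GT}(1) the polynomial is zero.
\end{proof}

\subsection{Workspaces and the action of Merge}

In \cite[\S6.2]{MB} workspaces are represented by formal monomials in circuits. Algebraic independence lets us use the pointwise products of the output functions instead.

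\begin{corollary}\label{work}
In case (a), let $\varphi$ be in the residual set of Theorem~\ref{main}(2), or as in Corollary~\ref{sines}. Then
\[
 T_1\sqcup\dots\sqcup T_r\mapsto\Phi_\beta(T_1)\cdots\Phi_\beta(T_r)
\]
extends to an injective homomorphism of algebras $\mathcal V\to\mathcal C^\infty(X,\R)$. The coproduct and the Merge operators on $\mathcal V$ therefore induce well-defined operators on its image.
\end{corollary}

\begin{proof}
The algebra $\mathcal V$ is the polynomial algebra on $\SO$, and its generators have algebraically independent images.
\end{proof}

\section{The fibers of the unmodified encoding}\label{unmodified}

We return to the map $\varphi_{S,\beta}$ of \cite{MB}, for any $q\in(0,2]$, $q\neq1$. We show that generically it loses information only through the two mechanisms of Proposition~\ref{obstr}.

\subsection{Reduced forms}

A \emph{weighted tree} $W$ is a syntactic object with a real weight at each leaf. We regard ordinary syntactic objects as having all weights zero. The \emph{translate} $W+c$ is obtained by adding $c$ to all weights. Define $B_W(x)$ as before, using the value $x_a+w$ at a leaf with label $a$ and weight $w$. Then $B_{W+c}=B_W+c$.

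We say that $W$ is \emph{reduced at} $x\in\R^N$ if, for each of its full subtrees $\M(W_1,W_2)$, the trees $W_1,W_2$ are not translates of each other and $|B_{W_1}(x)-B_{W_2}(x)|<R$. This condition is open in $x$ and invariant under translation of $W$.

\begin{definition}
The \emph{reduced form} $\rho_x(T)$ of $T\in\SO$ at $x$ is defined recursively. For a leaf, $\rho_x(a)=a$. For $T=\M(T_1,T_2)$ put $W_i=\rho_x(T_i)$, numbered so that $B_{W_1}(x)\leq B_{W_2}(x)$, and apply the first of the following rules that is applicable.
\begin{enumerate}
\item[(S)] \emph{Saturation.} If $B_{W_2}(x)-B_{W_1}(x)\geq R$, then $\rho_x(T)=W_1$.
\item[(D)] \emph{Distributivity.} If $W_2=W_1+c$, then $\rho_x(T)=W_1+\Upsilon(c)$.
\item[(M)] Otherwise, $\rho_x(T)=\M(W_1,W_2)$.
\end{enumerate}
\end{definition}

By induction and Lemma~\ref{add}, $\rho_x(T)$ is reduced at $x$, and
\begin{equation}\label{value}
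 B_{\rho_x(T)}(x)=B_T(x).
\end{equation}
As $x$ varies, each $T$ has only finitely many reduced forms.

\begin{lemma}\label{reduced}
If $W\neq W'$ are both reduced at $p$, then $B_W-B_{W'}$ has a nonzero analytic germ at $p$.
\end{lemma}

\begin{proof}
If $W'$ is a translate of $W$, the difference is a nonzero constant. Otherwise, choose representatives $V_1,\dots,V_M$ for the translation classes of all single leaves and of all full subtrees of $W$ and $W'$. Order them by size, with $V_a=a$ for $a\leq N$, and put $z_k=B_{V_k}$. For $k>N$ we have $V_k=\M(V_i+c,V_j+c')$ with $i<j<k$, where $i\neq j$ because $V_k$ is reduced. Thus
\[
 z_k=z_j+c'+\Upsilon(z_i-z_j+c-c'),
\]
and the argument of $\Upsilon$ at $p$ lies in $(-R,R)$. This is a circuit at $p$. Parallel gates have the same pair $(i,j)$, so all classes are of translation type. The triple $(i,j,c-c')$ determines the translation class of $V_k$, so the circuit is irredundant. Up to additive constants, $B_W$ and $B_{W'}$ are two different entries of the circuit. The claim follows from Theorem~\ref{indep}.
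\end{proof}

\begin{theorem}\label{fibers}
Let $S=\Ry_q$ with $q\in(0,2]$, $q\neq1$.
\begin{enumerate}
\item There is a residual set $\mathcal G\subset\R^N$ of full measure such that, for all $x\in\mathcal G$ and $T,T'\in\SO$,
\[
 B_T(x)=B_{T'}(x)\iff\rho_x(T)=\rho_x(T').
\]
\item For every $\beta>0$ there is a residual set of $\varphi\in\mathcal C^\infty(X,\R^N)$ with the following property. For all $T,T'\in\SO$, we have $\varphi_{S,\beta}(T)=\varphi_{S,\beta}(T')$ if and only if $\rho_{\beta\varphi(t)}(T)=\rho_{\beta\varphi(t)}(T')$ for a dense set of $t\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $W\neq W'$, let $E_{W,W'}$ be the set of points at which both are reduced and $B_W=B_{W'}$. By Lemma~\ref{reduced} this set is nowhere dense and has measure zero. Only countably many weighted trees occur as reduced forms. Let $\mathcal G$ be the complement of the union of the corresponding sets $E_{W,W'}$. The equivalence follows from \eqref{value}.

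(2) Choose a dense sequence $(t_j)$ in $X$. By the openness of \eqref{ev}, the $\varphi$ with $\beta\varphi(t_j)\in\mathcal G$ for all $j$ form a residual set. For such $\varphi$, equal images have equal reduced forms at all $t_j$, by (1). The converse follows from \eqref{value} and continuity.
\end{proof}

When $q<1$ there is no saturation, and $\rho=\rho_x$ does not depend on $x$. Twin-free objects are then separated from all other objects, and not only from each other.

\begin{corollary}
Let $q<1$, and let $\varphi$ be in the residual set of Theorem~\ref{fibers}(2). Then $\varphi_{S,\beta}(T)=\varphi_{S,\beta}(T')$ if and only if $\rho(T)=\rho(T')$. If $T$ is twin-free, this happens only for $T'=T$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{fibers}(2). Since $\Upsilon\leq0$ and $\Upsilon'>0$ on $\R$, we have $\Upsilon<0$. By induction, all weights in $\rho(T')$ are nonpositive, and at least one is negative if rule (D) was ever used. A twin-free $T$ uses only rule (M), so $\rho(T)=T$ has all weights zero. If $\rho(T')=T$, then $T'$ also uses only rule (M), and $T'=\rho(T')=T$.
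\end{proof}

\subsection{The second R\'enyi entropy and distinct labels}

Finally we find the number of leaves up to which the conclusion of the embedding theorem of \cite[\S4.3]{MB} holds at high temperature. The two numerical estimates used here are those of \cite[Appendix A]{MB}.

\begin{corollary}\label{nine}
Let $q=2$.
\begin{enumerate}
\item For every $\beta>0$ there is a dense open subset of $\{\varphi:\beta\|\varphi\|<1/40\}$ on which $\varphi_{S,\beta}$ separates any two different trees with the same set of at most nine pairwise distinct labels.
\item If $N\geq10$, there are two different trees with the same ten pairwise distinct labels, and a nonempty open cone of $\varphi$, on which their images agree for every $\beta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The second R\'enyi entropy is at most the Shannon entropy, so $x\oplus y\geq-\log(e^{-x}+e^{-y})$. If all $|x_a|<1/40$, a tree $T$ with $k$ leaves therefore satisfies
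\[
 -\tfrac1{40}-\log k<B_T(x)<\tfrac1{40}.
\]
Here $R=2$ and $\log7+\frac1{20}<2$, so rule (S) applies only when the retained subtree has at least eight leaves. Rule (D) never applies to a tree with distinct labels. Hence, for such a tree with at most nine leaves, either $\rho_x(T)=T$, or $T=\M(T_1,a)$ has nine leaves and $\rho_x(T)=T_1$. In both cases $\rho_x(T)$ and the set of labels determine $T$. By Theorem~\ref{fibers}(2), the pairs in question are all separated for a dense set of $\varphi$ in the stated range. There are finitely many pairs, so this is an open condition.

(2) Let $T_8$ be a balanced tree on the labels $1,\dots,8$. Consider the open cone of $\varphi$ for which $\varphi_9$ and $\varphi_{10}$ both exceed $\frac18\sum_{a\leq8}\varphi_a$ everywhere on $X$. For $x=\beta\varphi(t)$, the bound \eqref{bounds} gives
\[
 B_{T_8}(x)\leq\frac18\sum_{a\leq8}x_a-3\log2<\min\{x_9,x_{10}\}-2.
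\]
So $\M(\M(T_8,9),10)$ and $\M(\M(T_8,10),9)$ both have the same image as $T_8$.
\end{proof}

\begin{remark}
The theorem of \cite[\S4.3]{MB} is stated for any number of distinct labels up to $N$. By (2), it cannot hold in that form when $N\geq10$, however high the temperature. Its proof uses that the locus where two bracketings agree has positive codimension, whereas saturation can give this locus a nonempty interior. The additive constant in $\noplus_\beta$ removes the difficulty while keeping the second R\'enyi entropy, by case (b) of Theorem~\ref{main}.
\end{remark}

\section{Conclusions}

For R\'enyi orders $q\in(0,2]$, $q\neq1$, we have obtained the following answers to Question~\ref{Q}.
\begin{itemize}
\item The gate $\boxplus_\beta$ encodes all syntactic objects faithfully, with a uniform amplitude bound. This holds for every lexical representation that is nonresonant at one point, and all but countably many $\beta$ in the high temperature range.
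\item At each fixed temperature, for a residual set of lexical representations in that range, the same gate embeds the algebra of workspaces in $\mathcal C^\infty(X,\R)$.
\item The semiring addition itself is never faithful on all of $\SO$. It is generically faithful on twin-free objects when $q<1$, and never so when $q>1$ and $N\geq2$. Its generic fibers are given by saturation and distributivity.
\end{itemize}

Two questions remain open here. The weights in a reduced form are real numbers obtained from $0$ by addition, subtraction and $\Upsilon$, and we have not determined which equalities hold among them. This matters only for the unmodified gate, on trees where rule (D) is used. We also have no estimate of the precision needed to distinguish objects of a given size, which is where limits on performance would enter the model.

\appendix

\section{Translates and dilates of the entropy term}\label{app}

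This appendix contains the proof of Lemma~\ref{affine}. We start with two properties of $\sigma$.

\begin{lemma}\label{nonpoly}
\begin{enumerate}
\item If $q>1$ and $\sigma$ continues analytically past $u=R$, then $\sigma'$ and $e^{(1-q)\sigma}$ are algebraic functions of $u$.
\item The function $\sigma$ is not a polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\lambda'(u)=\sigma'(u)/u$, the function $\lambda(u)$ also continues past $R$. For $1<q<2$, formula \eqref{Sprime} gives $S'(\lambda)=R(1-\lambda^{q-1}+O(\lambda))$ as $\lambda\to0$. Hence $\lambda(u)\sim(1-u/R)^{1/(q-1)}$ as $u$ increases to $R$, and analyticity forces $1/(q-1)$ to be an integer. So $q$ is rational, as it also is when $q=2$. Then $S'$ is algebraic, and so are $\lambda(u)$, $\sigma'=u\lambda'$ and $e^{(1-q)\sigma}=\lambda^q+(1-\lambda)^q$.

(2) For $q<1$, the function $\sigma$ is bounded and nonconstant on $\R$. For $q>1$, if $\sigma$ were a polynomial, then by (1) the exponential of a nonconstant polynomial would be algebraic, which is impossible.
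\end{proof}

\begin{proof}[Proof of Lemma~\ref{affine}]
Suppose the lemma fails, and discard the terms with $b_v=0$. By analyticity, the identity
\begin{equation}\label{poly}
 \sum_{v=1}^rb_v\,\sigma(\kappa_vu+c_v)=\pi(u),
\end{equation}
with $\pi$ a polynomial, holds on the whole interval where all $|\kappa_vu+c_v|<R$. By Lemma~\ref{nonpoly}(2), we have $r\geq2$.

\smallskip
\emph{Dilates.} Suppose all $c_v=0$. We use the argument of \cite[Lemma 3.3]{BKR}. Differentiating \eqref{poly} at $0$ gives $\sigma^{(j)}(0)\sum_vb_v\kappa_v^j=0$ for large $j$. The largest $\kappa_v$ dominates this sum, so the sum is nonzero for large $j$. Then $\sigma$ is a polynomial, contrary to Lemma~\ref{nonpoly}(2).

\smallskip
\emph{Translates, $q<1$.} Suppose all $\kappa_v=1$. The left side of \eqref{poly} is bounded on $\R$, so $\pi$ is constant and $\sum_vb_v\,\sigma'(u+c_v)=0$. As $\sigma$ is bounded and monotone on each half-line, $\sigma'$ is integrable. Its Fourier transform is continuous and not identically zero, hence nonzero on some interval. On that interval $\sum_vb_ve^{ic_v\xi}=0$. This contradicts the linear independence of distinct exponentials.

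\smallskip
\emph{Translates, $q>1$.} Suppose all $\kappa_v=1$, and $c_1<\dots<c_r$. On the nonempty interval $(-R+c_r-c_1,R)$ we have
\[
 \sigma(w)=b_r^{-1}\Big(\pi(w-c_r)-\sum_{v<r}b_v\,\sigma(w-c_r+c_v)\Big).
\]
If $\sigma$ has been continued analytically to $(-R,R')$, with $R'\geq R$, this formula continues it to $(-R,R'+c_r-c_{r-1})$. So $\sigma$ continues to $(-R,\infty)$, and \eqref{poly} holds for all large $u$.

By Lemma~\ref{nonpoly}, $\sigma'$ is algebraic and not a polynomial. For large $u$ it is given by a convergent Puiseux series in decreasing powers of $u$. For sufficiently large $j$, the function $f=\sigma^{(j)}$ therefore has a leading term $Au^\gamma$ with $A\neq0$ and $\gamma<0$, and it satisfies $\sum_vb_vf(u+c_v)=0$. By the Vandermonde determinant there is a least $m\geq0$ with $C=\sum_vb_vc_v^m\neq0$. Taylor's formula gives
\[
 0=\sum_vb_vf(u+c_v)=\frac C{m!}f^{(m)}(u)+O(u^{\gamma-m-1})\qquad(u\to\infty).
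\]
But $f^{(m)}(u)\sim A\gamma(\gamma-1)\cdots(\gamma-m+1)u^{\gamma-m}$, and this coefficient is nonzero. The contradiction completes the proof.
\end{proof}

\end{document}
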